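# Randomized Adaptive Unfolding for Massive Random Access: A Constant Number of Antennas Suffices for Every Pilot Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient receivers for joint activity detection and channel estimation (JADCE) are known to succeed when the pilots are incoherent, random or algebraically structured, or when the antennas are as numerous as the active devices. We show that under Rayleigh fading none of these conditions is needed. Suppose only that any $k$ of the $N$ pilots are linearly independent. We construct a training-free, polynomial-time receiver that identifies an arbitrary set of at most $(1-\epsilon)k$ active devices with probability $1-O(1/k)$, provided that each is received sufficiently far above the noise. The number of antennas depends on $\epsilon$ and $N/k$ alone. It does not grow with the network size, the condition number of the pilots or the near-far ratio. With no assumption on the pilots or the powers, the same network also approaches the genie-aided minimum mean square error (MMSE) for the received signal, at a rate that depends only on the number of antennas. The network reuses the same antennas in every layer and consults them only through Poisson events. An inequality for complex Gaussian measures shows that this reuse cannot hide an active device.

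## I. Introduction

In grant-free random access, a base station (BS) must find the active devices and estimate their channels from a superposition of non-orthogonal pilots. This is a multiple measurement vector problem with one vector per antenna. In the massive access regime, the number of devices $N$, the pilot length $L$ and the number of active devices grow in proportion, while the number of antennas $M$ is fixed by the hardware.

Zou, Zhou, Chen and Eldar [1] asked for a receiver that is robust to the choice of pilots and adapts to the activity ratio and the signal-to-noise ratio (SNR). Building on [2], [3], they unfolded a proximal gradient method with an analytically computed weight matrix. Their convergence theorem assumes $(2s-1)\phi<1$, where $s$ is the sparsity and $\phi$ is a mutual coherence. For $N\ge 2L$, the Welch bound then allows only $O(\sqrt L)$ active devices. Their adaptive network, LPGM-AT, is supported by simulations but has no guarantee.

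Other methods reach a linear number of active devices by restricting the pilots. The analyses of message passing [4] and covariance-based detection [5] use random pilots. Average-case results for mixed-norm and greedy recovery [6], [7] impose incoherence-type conditions. Interleaved Reed–Solomon decoding [8] uses algebraic structure. The guarantee in [9] for sparse Bayesian learning [10] concerns a global maximizer of a non-convex likelihood.

MUSIC and rank-aware pursuit [11] need only linear independence, as does their counterpart in coding theory [12]. However, they require at least as many antennas as active devices. Their extensions to fewer antennas [13], [14] again restrict the pilots.

For arbitrary matrices and worst-case coefficients, sparse recovery is computationally hard [15], [16]. Recently, [17] obtained an efficient predictor for arbitrary matrices and random supports, with a number of measurements polynomial in the sparsity. To our knowledge, no efficient method was known to support a linear number of active devices for arbitrary pilots with a bounded number of antennas.

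This paper gives such a method. The main contributions are as follows.

- We propose a network that recomputes the analytic weight matrix in each layer. Its state is a vector of integer tokens, which evolves by a randomized rule and needs no training.
- We prove exact activity detection up to a fraction $1-\epsilon$ of the Kruskal rank $k$, for every pilot matrix and every activity pattern, with $M=O\big(\epsilon^{-4}(N/k)\log(2N/(\epsilon k))\big)$. In the massive access regime this is a constant.
- We prove an oracle inequality for every pilot matrix and every power profile. The excess over the genie-aided MMSE is $O((\log M/M)^{1/3})$ noise units per device and antenna, uniformly in all other parameters.

Section II states the model. Section III presents the network and the two theorems. Section IV discusses examples, complexity and limitations, and Section V concludes. The proofs are in the Appendix.

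*Notations:* We write $[N]=\{1,\dots,N\}$ and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^HB)$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. The matrix $S_J$ consists of the columns of $S$ indexed by $J$, and $S_J^\dagger$ is its pseudoinverse. Logarithms are natural.

## II. System Model and Problem Formulation

### A. System Model

The BS observes
$$Y=SX+Z\in\mathbb C^{L\times M}.$$
The pilot matrix $S=[s_1,\dots,s_N]$ has $L\le N$ rows and unit-norm columns, and is otherwise arbitrary. All entries of $X$ and $Z$ are independent. Those of $Z$ are $\mathcal{CN}(0,\sigma^2)$ with $\sigma>0$, and those in row $n$ of $X$ are $\mathcal{CN}(0,g_n)$.

The powers $g_n\ge0$ are deterministic and unknown. The active set is $\mathcal A=\{n:g_n>0\}$. Random activity and random path loss are covered by conditioning.

The BS knows $S$, $\sigma^2$ and some number $P\ge\sum_ng_n/\sigma^2$. This bound may be very loose. It does not enter the guarantees, and it enters the running time only through its logarithm.

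### B. Problem Formulation

The first task is to find $\mathcal A$. For $k\le L$, define
$$\lambda_k=\min_{|J|=k}\lambda_{\min}(S_J^HS_J).$$
Thus $\lambda_k>0$ exactly when the Kruskal rank of $S$ is at least $k$.

The second task is to estimate $SX$, which is meaningful even if some pilots coincide. The benchmark is a genie that knows every $g_n$:
$$\mathrm{MMSE}=\mathbb E\,\|SX-\mathbb E[SX\mid Y]\|^2 .$$
No receiver does better, including one trained on the test distribution.

### C. Conventional Analytic Weights

In [1], [2], a fixed matrix $B$ minimizes $\|BS\|^2$ subject to $B_{n,:}s_n=1$ for all $n$. This treats all devices as equally strong interferers. For weights $w_n>0$, put
$$W=\operatorname{Diag}(w),\quad C=I+SWS^H,\quad d_n=s_n^HC^{-1}s_n,\quad \ell_n=w_nd_n .$$
Under the same constraints, $\|BSW^{1/2}\|^2+\|B\|^2$ is minimized by the Capon filters [18], $B_{n,:}=s_n^HC^{-1}/d_n$.

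The leverage $\ell_n$ is the share of a signal dimension spent on device $n$. Since $C\succeq I+w_ns_ns_n^H$, we have $\ell_n<1$. The total number of dimensions spent is
$$D=\sum_n\ell_n=\operatorname{tr}(I-C^{-1}).$$

## III. Proposed Unfolding Framework

Suitable weights may range over arbitrarily many orders of magnitude, whereas leverages lie in $(0,1)$. We therefore learn the leverages from the data and compute the weights from the pilots.

The network takes $m$ columns of $Y$, scaled so that the noise variance is at most one. In Sections III-A and III-B, $Y$ denotes this input. The parameters are $\alpha\in(0,1/50]$ and $\delta\in(0,1)$. We set
$$\mu=m\delta,\qquad T=\alpha\mu,\qquad h=\log(e/\delta),\qquad w_{\max}=m^2(N+P)^2,$$
and always assume
$$\mu\ge h/\alpha^2. \tag{1}$$
In particular, $1/\alpha\le h/\alpha\le T\le m$.

### A. Calibration

Device $n$ holds $c_n\ge0$ tokens, and $|c|=\sum_nc_n$. The weights for a token vector $c$ are computed without looking at the data:

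1. Set $w_n=\delta$ for all $n$.
2. While some $n$ has $w_n<w_{\max}$ and $\ell_n<\delta(c_n+1)$, take the first such $n$ and multiply $w_n$ by $1+\delta$.

Initially $\ell_n\le\delta$. Each step raises one leverage by at most $\delta$ and raises no other. Hence the loop ends with $\ell_n\le\delta(c_n+2)$ for all $n$, so that
$$D\le\delta|c|+2\delta N. \tag{2}$$
We call device $n$ *open* if $\ell_n\ge\delta(c_n+1)$ at the end, and *saturated* otherwise. A saturated device has $w_n\ge w_{\max}$.

### B. Randomized Adaptive Tuning

In state $c$, define the residual and the scores by
$$R=C^{-1}Y,\qquad q_n=\frac{\|s_n^HR\|^2}{m\,d_n}\,\mathbf 1\{n\text{ is open}\}.$$
For an open device, $q_n$ is the output power of its Capon filter divided by the power that the weights predict.

Starting from $c=0$, the network simulates the following Markov chain on the time interval $[0,T]$:
$$c_n\to c_n+1\ \text{ at rate }(c_n+1)q_n,\qquad c_n\to c_n-1\ \text{ at rate }c_n. \tag{3}$$
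One layer calibrates the weights, computes the rates, and draws the holding time and the next jump. An open device has $\delta(c_n+1)\le\ell_n<1$, so $c_n<1/\delta$ at all times.

Several ingredients have precedents. Calibration is a regularized form of radial isotropic position [19], [20], which was used for subspace recovery in [21]. The score is the ratio used in fixed-point updates for sparse Bayesian learning [10], and the token count resembles Clarkson's reweighting [22]. Randomizing in order to reuse data is an idea from adaptive data analysis [23]. The new point is that (3) makes the information revealed about each device proportional to the progress made on that device. This progress is bounded, whatever the SNR and the conditioning.

### C. Exact Activity Detection

Given $k$ and $\epsilon\in(0,1)$, set $\alpha=\epsilon/50$, $\delta=\alpha k/N$ and $m=\lfloor M/2\rfloor$. The receiver proceeds as follows.

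1. Run the network on the first $m$ columns of $\sqrt\delta\,Y/\sigma$. Let $J$ contain the $k$ devices with the smallest $\bar d_n=T^{-1}\int_0^Td_n(t)\,dt$.
2. Let $Y'$ be the next $m$ columns of $Y$, and let $v_n=\sigma^2[(S_J^HS_J)^{-1}]_{nn}$. Let $\hat{\mathcal A}$ be the set of $n\in J$ for which row $n$ of $S_J^\dagger Y'$ has squared norm above $4k^{2/m}mv_n$.
3. Estimate the channels of $\hat{\mathcal A}$ by $S_{\hat{\mathcal A}}^\dagger Y$.

**Theorem 1.** *Let $S$ be any pilot matrix with $\lambda_k>0$, and let $|\mathcal A|\le(1-\epsilon)k$. Suppose that*
$$m\ \ge\ \frac{N}{\alpha^4k}\log\frac{eN}{\alpha k}, \tag{4}$$
*and that, with $\kappa=1/(\alpha^2\delta m)$,*
$$\frac{\lambda_kg_n}{\sigma^2}>\frac{60}{\epsilon\delta}\,k^{9\kappa}\qquad\text{for all }n\in\mathcal A. \tag{5}$$
*Then $\hat{\mathcal A}=\mathcal A$ with probability at least $1-5/k$. On this event, the channel estimate equals the least-squares estimate of a genie that knows $\mathcal A$.*

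*Proof:* See Appendix B. ∎

The load is optimal up to the factor $1-\epsilon$. Above the Kruskal rank, some active set has linearly dependent pilots, and its channels cannot be determined.

In (5), the exponent $9\kappa$ is below $\epsilon/5$ and decays like $1/M$. A factor $k^{\Omega(1/M)}$ is necessary even for orthonormal pilots. To see this, let each of $s$ devices be active independently with probability $1/2$ and power $g$. The density of an active row of $S^HY$ is at least $(1+g/\sigma^2)^{-M}$ times that of an inactive row. Hence any detector succeeds with probability at most $\big(1-\frac12(1+g/\sigma^2)^{-M}\big)^s$.

In a noiseless system, the BS can add noise small enough for (5) before steps 1 and 2, and use the clean data in step 3. It then recovers $X$ exactly under the Kruskal rank condition and (4) alone.

### D. Adaptation to Arbitrary Power Profiles

Now run the network on $Y/\sigma$ with $m=M$, and output
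$$\hat X=\frac1T\int_0^TW_tS^HC_t^{-1}Y\,dt .$$

**Theorem 2.** *Let $\alpha\in(0,1/50]$, $\delta\in(0,1)$ and $M\ge\log(e/\delta)/(\alpha^2\delta)$. For every pilot matrix and every power profile,*
$$\mathbb E\|S(\hat X-X)\|^2\le(1+9\alpha)\,\mathrm{MMSE}+4\delta\sigma^2NM .$$

*Proof:* See Appendix C. ∎

Theorem 2 assumes neither sparsity nor linear independence. Since $\mathrm{MMSE}\le\sigma^2NM$, the choice $\alpha=\delta=(\log M/M)^{1/3}$ gives, for all $M$ above an absolute constant,
$$\frac{\mathbb E\|S(\hat X-X)\|^2-\mathrm{MMSE}}{\sigma^2NM}\le13\Big(\frac{\log M}{M}\Big)^{1/3}.$$
This bounds what any retraining could gain after a change in activity or SNR.

## IV. Examples and Discussion

### A. Zadoff–Chu Pilots

Let $L$ be an odd prime and $\omega=e^{-2\pi i/L}$. Let $S=[U_u,U_v]$ contain the cyclic shifts of the sequences $L^{-1/2}\omega^{ul(l+1)/2}$ and $L^{-1/2}\omega^{vl(l+1)/2}$, for distinct nonzero roots $u,v$. Then $N=2L$, which is the ratio simulated in [1].

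Both blocks are unitary. Completing the square in a Gauss sum shows that $U_u^HU_v$ equals $[\omega^{rab}]_{a,b}$ up to nonzero row and column factors, where $r=uv/(v-u)\bmod L$. By Chebotarev's theorem, every square submatrix of a Fourier matrix of prime order is nonsingular [24]. Hence the Kruskal rank is $L$.

At sufficiently high SNR, Theorem 1 therefore supports any $(1-\epsilon)L$ active devices, with a number of antennas that depends only on $\epsilon$. The coherence condition of [1] supports $O(\sqrt L)$.

### B. Computation Complexity

The expected number of deaths in (3) is at most $TN/\delta=\alpha mN$, and births exceed deaths by less than $N/\delta$. So the expected number of layers is at most $mN$.

A calibration takes $O(N\delta^{-1}\log(w_{\max}/\delta))$ rank-one updates of $S^HC^{-1}S$. Since $1/\delta\le m$, the expected total cost is $O(M^2N^4\log(M(N+P)))$ arithmetic operations and random draws.

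### C. Limitations

The results are theoretical, and we report no simulations. The constants are not optimized, and (4) is far above practical array sizes. The network is also much more expensive than LPGM-AT, about which we prove nothing. The antenna bound grows almost linearly in $N/k$, so it is strongest in the proportional regime. The proofs use independent circular Gaussian fading and a known noise power.

## V. Conclusion

We showed that under Rayleigh fading a constant number of antennas makes JADCE tractable for every pilot matrix, nearly up to its Kruskal rank when that rank is proportional to $N$. The same network approaches the genie-aided MMSE uniformly over activity patterns and SNRs. It remains open whether $N/k$ in (4) can be replaced by $\log(N/k)$ without introducing a dependence on the network size or the conditioning.

## Appendix

### A. Auxiliary Results

Here $Y=SX+Z$ is the scaled $L\times m$ input. Its noise variance is $\rho\in(0,1]$, and its scaled powers satisfy $\sum_ng_n\le P$. Put
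$$\Sigma=\rho I+\sum_ng_ns_ns_n^H,\qquad d_n^\star=s_n^H\Sigma^{-1}s_n .$$
Then $d_n^\star\ge1/(1+P)$ and $g_nd_n^\star\le1$.

Let $\mathcal F_t$ be generated by the token path on $[0,t]$, without $Y$. The weights up to time $t$ are $\mathcal F_t$-measurable. Define the clock of device $n$ by
$$\tau_n(t)=\int_0^t\frac{d_n(u)}{d_n^\star}\,\mathbf 1\{n\text{ is open at time }u\}\,du,\qquad\tau_n=\tau_n(T).$$
A saturated device has $d_n\le1/w_{\max}$, and $T/w_{\max}\le d_n^\star$. Therefore
$$\int_0^td_n(u)\,du\le d_n^\star\,(\tau_n(t)+1). \tag{6}$$

#### 1) The scores remain informative

The first lemma is a standard property of the Bargmann–Fock space [25].

**Lemma 1.** *Let $Y\in\mathbb C^{L\times m}$ have density proportional to $\|F(Y)\|^2\exp(-\operatorname{tr}Y^H\Omega Y)$. Here $\Omega\succ0$, and $F$ is a nonzero vector of polynomials in the entries of $Y$, not involving their conjugates. Then $\mathbb E\|a^HY\|^2\ge m\,a^H\Omega^{-1}a$ for all $a\in\mathbb C^L$.*

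*Proof:* A complex linear change of variables and a rescaling of $a$ reduce the claim to $\Omega=I$ and $a=e_1$. Under the standard complex Gaussian measure, the monomials $\prod_iy_i^{r_i}$ are orthogonal, with squared norms $\prod_ir_i!$. Multiplication by one coordinate maps distinct monomials to distinct monomials and does not decrease their norms. Hence every entry of $Y$ has second moment at least one. Summing over the first row gives the claim. ∎

Write $a_n=C^{-1}s_n$. The birth rate of device $n$ is $\eta_n\|a_n^HY\|^2$, where $\eta_n=(c_n+1)/(md_n)$ if $n$ is open and $\eta_n=0$ otherwise. By the definition of an open device, $\eta_n\le w_n/\mu$. Therefore
$$K_t:=\int_0^t\sum_n\eta_na_na_n^H\,du\ \preceq\ \frac1\mu\int_0^tC^{-1}(C-I)C^{-1}du\ \preceq\ \frac1\mu\int_0^tC^{-1}du. \tag{7}$$

Given $Y$, the density of a path is the product of the rates of its jumps, times the exponential of minus the integrated total rate. Only the birth rates depend on $Y$. As a function of $Y$, this density therefore satisfies
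$$p_t(\text{path}\mid Y)\ \propto\ \prod_e\|a_e^HY\|^2\,\exp(-\operatorname{tr}Y^HK_tY). \tag{8}$$
The product runs over the births before time $t$, and $a_e$ is the vector $a_n$ of the device concerned, taken just before the birth.

**Lemma 2.** *For every $n$ and $t\le T$,*
$$\mathbb E[q_n(t)\mid\mathcal F_t]\ \ge\ \tilde q_n(t):=\frac{\mu\,\dot\tau_n(t)}{\mu+1+\tau_n(t)},$$
*where $\dot\tau_n$ is the integrand that defines the clock.*

*Proof:* Both sides vanish if $n$ is saturated, so let $n$ be open. By (8), the law of $Y$ given $\mathcal F_t$ has the form in Lemma 1, with $F(Y)=\bigotimes_ea_e^HY$ and $\Omega=\Sigma^{-1}+K_t$. Lemma 1 and the Cauchy–Schwarz inequality give
$$\mathbb E[q_n\mid\mathcal F_t]\ge\frac{a_n^H\Omega^{-1}a_n}{d_n}\ge\frac{|a_n^Hs_n|^2}{d_n\,s_n^H\Omega s_n}=\frac{d_n}{d_n^\star+s_n^HK_ts_n}.$$
By (6) and (7), $s_n^HK_ts_n\le d_n^\star(\tau_n(t)+1)/\mu$. ∎

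#### 2) The clocks are short

Let $Q_n=\int_0^Tq_n\,dt$ and $\tilde Q_n=\int_0^T\tilde q_n\,dt=\mu\log\big(1+\tau_n/(\mu+1)\big)$.

**Lemma 3.** *Let $\mathcal R\subseteq[N]$. Let $\chi_n$, $n\in\mathcal R$, be mutually independent, each distributed as the mean of $m$ independent unit exponentials. They may depend on $Y$ and on the path. Put $U_n=\frac13(\chi_n+Q_n/T+\tilde Q_n/T)$. Then, for $0<\zeta<1$,*
$$\mathbb E\exp\Big(\zeta T\sum_{n\in\mathcal R}U_n\Big)\le\exp\Big(\frac{\zeta(T+h)}{1-\zeta}|\mathcal R|\Big). \tag{9}$$
*Moreover,*
$$\sqrt{\chi_n\tau_nQ_n}\le Te^{\alpha/2}\,e^{\frac32((1+\alpha)U_n-1)},\qquad\tau_n\le(1+\alpha^2)\,T\,e^{3(1+\alpha)U_n-1}. \tag{10}$$

*Proof:* Let $f(j)=\prod_{r=1}^j(1-\zeta/r)$, with $f(0)=1$. Since $c_n<1/\delta$, we have $f(c_n)\ge e^{-\zeta h/(1-\zeta)}$. Take either $r_n=q_n$ for all $n$ or $r_n=\tilde q_n$ for all $n$, and set
$$V_t=\prod_{n\in\mathcal R}f(c_n(t))\exp\Big(\zeta\int_0^tr_n\,du\Big).$$
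A birth at $n\in\mathcal R$ multiplies $V$ by $1-\zeta/(c_n+1)$, and a death multiplies it by $(1-\zeta/c_n)^{-1}$. By (3), the drift of $V_t$ given $Y$ is at most
$$V_t\sum_{n\in\mathcal R}\Big(\zeta(r_n-q_n)+\frac\zeta{1-\zeta}\Big).$$

If $r_n=q_n$, the first term vanishes and $V$ is bounded for fixed $Y$. If $r_n=\tilde q_n$, then $V_t$ is bounded and $\mathcal F_t$-measurable, so the first term has nonpositive expectation by Lemma 2. In both cases, Grönwall's inequality gives $\mathbb EV_T\le e^{\zeta T|\mathcal R|/(1-\zeta)}$.

Thus the right side of (9) bounds both $\mathbb Ee^{\zeta\sum Q_n}$ and $\mathbb Ee^{\zeta\sum\tilde Q_n}$. Since $T\le m$, it also bounds $\mathbb Ee^{\zeta T\sum\chi_n}=(1-\zeta T/m)^{-m|\mathcal R|}$. Hölder's inequality yields (9).

For (10), use $e^x-1\le xe^x$, $x\le e^{x-1}$ and $1/\mu\le\alpha^2$ to get
$$\tau_n=(\mu+1)(e^{\tilde Q_n/\mu}-1)\le(1+\alpha^2)\,T\,e^{(1+\alpha)\tilde Q_n/T-1}.$$
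Combine this with $\chi_n\le e^{\chi_n-1}$ and $Q_n\le Te^{Q_n/T-1}$. ∎

#### 3) The births are paid for by the active devices

Let $b=\sum_n(c_n+1)q_n$ be the total birth rate.

**Lemma 4.** *At all times,*
$$\mu b\le\langle R,SX\rangle+\langle R,Z-R\rangle. \tag{11}$$
*For any $N\times m$ matrix $V$ with rows $V_n$,*
$$\int_0^T\langle R,SV\rangle\,dt\le\sum_n\|V_n\|\sqrt{m\,d_n^\star\tau_nQ_n}+T\,\frac{\|V\|\,\|Y\|}{\sqrt{w_{\max}}}. \tag{12}$$
*If $\mathbb E\|V\|^2\le mP$, the last fraction has expectation at most one.*

*Proof:* Since $\eta_n\le w_n/\mu$,
$$\mu b\le\sum_nw_n\|s_n^HR\|^2=\langle R,(C-I)R\rangle=\langle R,Y-R\rangle,$$
which is (11).

Next, $\langle R,SV\rangle\le\sum_n\|V_n\|\,\|s_n^HR\|$. While $n$ is open, $\|s_n^HR\|^2=md_n^\star\dot\tau_nq_n$. The Cauchy–Schwarz inequality in time then gives the first term of (12). The saturated devices satisfy $w_{\max}\sum\|s_n^HR\|^2\le\langle R,Y-R\rangle\le\|Y\|^2$, which gives the second.

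The last claim follows from $\mathbb E\|Y\|^2\le m(N+P)$ and the definition of $w_{\max}$. ∎

### B. Proof of Theorem 1

Here $\rho=\delta$ and $\delta N=\alpha k$. Condition (4) reads $\mu\ge h/\alpha^3$. Hence (1) holds, $h/T\le\alpha^2$, and $\kappa=1/(\alpha T)\le\alpha$. In parts 1–3, $g_n$ denotes the scaled power. For $n\in\mathcal A$, let $\chi_n=\|X_n\|^2/(mg_n)$. These variables meet the hypothesis of Lemma 3.

#### 1) Order statistics

Let $U_{(r)}$ be the $r$-th largest of the $U_n$, $n\in\mathcal A$. Apply (9) with $\zeta=\alpha$, Markov's inequality, and a union bound over at most $(ek/r)^r$ subsets of size $r$. This gives
$$\mathbb P\Big(U_{(r)}>\frac{1+\alpha^2}{1-\alpha}+2\kappa\log\frac{ek}r\Big)\le\Big(\frac r{ek}\Big)^r\le\frac{re^{-r}}k .$$
Since $\sum_{r\ge1}re^{-r}<1$, with probability at least $1-1/k$ we have
$$(1+\alpha)U_{(r)}\le1+3\alpha+3\kappa\log(ek/r)\qquad\text{for all }r\le|\mathcal A|.$$

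On this event, (10) gives
$$\max_{n\in\mathcal A}\tau_n\le(1+\alpha^2)e^{2+18\alpha}\,Tk^{9\kappa}\le11\,Tk^{9\kappa}. \tag{13}$$
Put $\beta=4.5\alpha$, and note that $(1-\beta)^{-1}\le e^{5\alpha}$ and $(|\mathcal A|/k)^{1-\beta}\le e^{-\epsilon+\beta}$. Since $\epsilon=50\alpha$, (10) also gives
$$\sum_{n\in\mathcal A}\sqrt{\chi_n\tau_nQ_n}\le Te^{5\alpha}\sum_{r\le|\mathcal A|}\Big(\frac{ek}r\Big)^\beta\le Tk\,e^{5\alpha+\beta}\,\frac{(|\mathcal A|/k)^{1-\beta}}{1-\beta}\le Tk\,e^{-31\alpha}. \tag{14}$$

#### 2) The number of dimensions spent

Each of the following three events has probability at least $1-1/k$:
$$\|Z\|^2\le2\delta Lm,\qquad\frac{\|X\|\,\|Y\|}{\sqrt{w_{\max}}}\le k,\qquad\int_0^T|c|\,dt\le(1+\alpha)\Big(\int_0^Tb\,dt+\frac{\log k}\alpha\Big).$$
The first follows from Chebyshev's inequality and $L\ge k$. The second follows from Markov's inequality and Lemma 4. For the third, the process
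$$(1+\alpha)^{|c(t)|}\exp\int_0^t\Big(\frac{\alpha|c|}{1+\alpha}-\alpha b\Big)du$$
is a mean-one martingale given $Y$. Its first factor is at least one, so Markov's inequality applies to the exponential.

Assume these events and that of part 1. Use (11) with $\langle R,Z-R\rangle\le\|Z\|^2/4$, then (12) with $V=X$, and then $g_nd_n^\star\le1$ and (14). We obtain
$$\frac\delta T\int_0^Tb\,dt\le ke^{-31\alpha}+\frac km+\frac{\delta L}2\le(e^{-31\alpha}+\alpha)k .$$

Let $\bar D$ be the time average of $D$. Since $\delta\le\alpha$, $T\ge1/\alpha$ and $2\log k\le k$, inequality (2) yields
$$\bar D\le(1+\alpha)(e^{-31\alpha}+\alpha)k+\alpha k+2\alpha k\le(e^{-30\alpha}+5\alpha)k\le(1-\epsilon/5)k. \tag{15}$$
The last step uses $e^{-x}\le1-x/2$ for $0\le x\le1$.

#### 3) The list contains every active device

Let $\Pi$ be the orthogonal projector onto the range of $S_J$. It has rank $k$, and $S_JS_J^H\succeq\lambda_k\Pi$. At every time,
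$$\sum_{n\in J}d_n\ge\lambda_k\operatorname{tr}(C^{-1}\Pi)\ge\lambda_k(k-D).$$
By (15), $\max_{n\in J}\bar d_n\ge\epsilon\lambda_k/5$.

For $n\in\mathcal A$, (6) and (13) give $\bar d_n\le12k^{9\kappa}/g_n$. The scaled power is $\delta/\sigma^2$ times the original one, so (5) makes this bound smaller than $\epsilon\lambda_k/5$. Since $J$ holds the $k$ smallest values of $\bar d_n$, it follows that $\mathcal A\subseteq J$.

#### 4) The final test

We return to the original scale. The matrix $Y'$ is independent of $J$. Given $J\supseteq\mathcal A$, row $n$ of $S_J^\dagger Y'$ has squared norm $m(g_n+v_n)\chi$, where $\chi$ is a mean of $m$ independent unit exponentials. Also $v_n\le\sigma^2/\lambda_k$. For $x>0$,
$$\mathbb P(\chi>x)\le(2e^{-x/2})^m\le(4/x)^m,\qquad\mathbb P(\chi\le x)\le\frac{(mx)^m}{m!}\le(ex)^m .$$

By the first bound, an inactive device in $J$ is accepted with probability at most $k^{-2}$. An active device is rejected only if $\chi\le4k^{2/m}\sigma^2/(\lambda_kg_n)$. By (5) and $9\kappa\ge4/m$, this threshold is at most $k^{-2/m}/e$, so the probability is again at most $k^{-2}$.

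The test therefore errs with probability at most $1/k$. Together with the four events above, the failure probability is at most $5/k$. ∎

### C. Proof of Theorem 2

After scaling, $\sigma=\rho=1$ and $m=M$. Since $SW_tS^HC_t^{-1}Y=Y-R_t$, the error at time $t$ is $\Delta_t=Z-R_t$. By convexity, the risk is at most
$$\mathcal E=\frac1T\int_0^T\mathbb E\|\Delta_t\|^2dt .$$
Inequality (11) can be written as
$$\|\Delta\|^2\le\langle R,SX\rangle+\langle Z,\Delta\rangle-\mu b. \tag{16}$$
We bound the three terms in turn.

#### 1) The signal term

Let $X^\circ=\mathbb E[X\mid Y]$. Its row $n$ is $g_ns_n^H\Sigma^{-1}Y$, with squared norm $mg_n^2d_n^\star\chi_n$, where $\chi_n$ is a mean of $m$ independent unit exponentials. Moreover,
$$\mathrm{MMSE}=m\operatorname{tr}(I-\Sigma^{-1})=m\sum_ng_nd_n^\star .$$

Apply Lemma 3 with $\mathcal R=\{n\}$ and $\zeta=3(1+\alpha)/(2T)\le1.53\alpha$. Since $h/T\le\alpha$ and $(1+\alpha)^2/(1-1.53\alpha)\le1+4\alpha$, we get $\mathbb E\sqrt{\chi_n\tau_nQ_n}\le Te^{7\alpha}$.

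The path is independent of $X$ given $Y$, so $\mathbb E\langle R,SX\rangle=\mathbb E\langle R,SX^\circ\rangle$. Now (12) with $V=X^\circ$ gives
$$\frac1T\int_0^T\mathbb E\langle R,SX\rangle\,dt\le e^{7\alpha}\,\mathrm{MMSE}+1. \tag{17}$$

#### 2) The noise term

For a fixed path and fixed $X$, we have $\Delta_t=(I-C_t^{-1})Z-C_t^{-1}SX$. The density (8) is a polynomial in $Y$ and $\bar Y$ times a bounded Gaussian factor. Integrating by parts in $Z$, as in [26], and then integrating over paths gives
$$\mathbb E\langle Z,\Delta_t\rangle=m\,\mathbb ED_t+\mathbb E\langle G_t,\Delta_t\rangle,\qquad G_t=\frac{\partial\log p_t}{\partial\bar Y}=\sum_e\frac{a_ea_e^HY}{\|a_e^HY\|^2}-K_tY .$$

Given $Y$, the process $G_t$ is a compensated sum of jumps. A birth at $n$ has rate $\eta_n\|a_n^HY\|^2$ and squared jump norm $\|a_n\|^2/\|a_n^HY\|^2$. Hence, by (7),
$$\mathbb E\|G_t\|^2=\mathbb E\operatorname{tr}K_t\le TL/\mu\le\alpha N .$$
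This bound also justifies the integration over paths. It follows that
$$\mathbb E\langle Z,\Delta_t\rangle\le m\,\mathbb ED_t+\alpha\,\mathbb E\|\Delta_t\|^2+N/4. \tag{18}$$

#### 3) The birth term

The chain starts from $c=0$, so deaths never outnumber births. Thus $\mathbb E\int_0^Tb\,dt\ge\mathbb E\int_0^T|c|\,dt$. By (2),
$$\frac1T\int_0^T\mathbb E[mD_t-\mu b_t]\,dt\le2\delta Nm. \tag{19}$$

Substituting (17)–(19) into (16) gives
$$(1-\alpha)\,\mathcal E\le e^{7\alpha}\,\mathrm{MMSE}+2\delta Nm+N/4+1 .$$
By (1), $N/4+1\le\delta Nm$. For $\alpha\le1/50$, we have $e^{7\alpha}/(1-\alpha)\le1+9\alpha$ and $3/(1-\alpha)\le4$. Restoring $\sigma^2$ completes the proof. ∎

## References

[1] Y. Zou, Y. Zhou, X. Chen, and Y. C. Eldar, "Proximal gradient-based unfolding for massive random access in IoT networks," arXiv:2212.01839, 2022.

[2] J. Liu, X. Chen, Z. Wang, and W. Yin, "ALISTA: Analytic weights are as good as learned weights in LISTA," in *Proc. ICLR*, 2019.

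[3] X. Chen, J. Liu, Z. Wang, and W. Yin, "Hyperparameter tuning is all you need for LISTA," in *Proc. NeurIPS*, 2021.

[4] L. Liu and W. Yu, "Massive connectivity with massive MIMO—Part I: Device activity detection and channel estimation," *IEEE Trans. Signal Process.*, 2018.

[5] A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," *IEEE Trans. Inf. Theory*, 2021.

[6] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inf. Theory*, 2010.

[7] R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst, "Atoms of all channels, unite!" *J. Fourier Anal. Appl.*, 2008.

[8] D. Bleichenbacher, A. Kiayias, and M. Yung, "Decoding of interleaved Reed Solomon codes over noisy data," in *Proc. ICALP*, 2003.

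[9] S. Khanna and C. R. Murthy, "On the support recovery of jointly sparse Gaussian sources using sparse Bayesian learning," arXiv:1703.04930.

[10] D. P. Wipf and B. D. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. Signal Process.*, 2007.

[11] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, 2012.

[12] J. J. Metzner and E. J. Kapturowski, "A general decoding technique applicable to replicated file disagreement location and concatenated code decoding," *IEEE Trans. Inf. Theory*, 1990.

[13] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inf. Theory*, 2012.

[14] J. M. Kim, O. K. Lee, and J. C. Ye, "Compressive MUSIC: A missing link between compressive sensing and array signal processing," arXiv:1004.4398.

[15] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, 1995.

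[16] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," in *Proc. COLT*, 2014.

[17] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.

[18] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, 1969.

[19] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, 1998.

[20] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, 2002.

[21] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *Proc. COLT*, 2013.

[22] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, 1995.

[23] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," in *Proc. STOC*, 2015.

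[24] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.*, 2005.

[25] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform," *Commun. Pure Appl. Math.*, 1961.

[26] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, 1981.
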